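# Optimal Zero-Shot Generalization in Offline Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline learner receives $K$ trajectories from each of $n$ environments and must output one policy for an unseen environment. Existing guarantees contain an error of order $K^{-1/2}$ that additional environments do not reduce. We determine when this error can be improved. For an arbitrary finite model class $\mathcal M$, policy class $\Pi$, horizon $H$ and single-policy concentrability $C$, we attain the rate
$$\sqrt{\log|\Pi|/n}+CH\log(K|\mathcal M|)/K,$$
even with unknown, environment-dependent behavior policies. Once $H$ and $\log|\mathcal M|$ are at least logarithmic in the sample size, this rate is minimax optimal up to one logarithmic factor. For value function classes the answer depends on the assumptions. Bellman completeness gives the rate $1/K$ if all policies are covered or if conditional variances are realizable. With completeness and single-policy coverage alone, improving on $K^{-1/2}$ requires exponentially many environments.

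## 1 Introduction

Offline reinforcement learning (RL) agents are often deployed in environments that contributed none of their training data. Wang, Yang, Lui and Zhou (2025) formalized this zero-shot generalization (ZSG) problem for contextual MDPs. Their algorithm PERM computes a lower confidence bound on the value of each policy in each training environment and maximizes the average bound. Its suboptimality consists of a supervised learning (SL) error $\sqrt{\log|\Pi|/n}$ and an RL error, the average confidence width.

The RL error is of order $K^{-1/2}$ and does not decrease with $n$. To reach accuracy $\epsilon$, PERM therefore evaluates policies to accuracy $\epsilon$ within the individual training environments. Experiments suggest that this is wasteful: Mediratta et al. (2024) find that diversity of environments helps more than additional data from the same ones. This leads to the question of this paper.

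> *When many environments are available, how much data is needed from each?*

Our results are the following.

- **The minimax rate for general model classes.** We give an algorithm whose RL error is $\tilde O(CH\log|\mathcal M|/K)$, and a lower bound that matches it in all parameters (Theorems 5.4 and 5.5). So order $1/\epsilon$ trajectories per environment are necessary and sufficient. Policies may depend on history. No class of density ratios or behavior policies is needed.
- **A dichotomy for value function classes.** Under Bellman completeness, $1/\epsilon$ trajectories suffice if all policies are covered or variances are realizable (Theorem 5.7). With neither condition, $1/\epsilon^2$ are necessary unless $n$ is exponential in $H$ (Theorem 4.1). In a single environment, all these settings have the same exponent.
- **Shared complexity is paid for by $n$ alone.** Neither the size of the policy class nor that of an unknown shared representation class enters the requirement on $K$. We also remove the i.i.d. assumption on environments, which Wang et al. (2025) left open (Corollary 5.3).

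| Assumption | Coverage | RL error, upper bound | Lower bound |
|---|---|---|---|
| Model class | comparator | $CH\log N/K$ | $CH\log N/K$ |
| Completeness and variances | comparator | $CH^2\log N/K$ | $CH\log N/K$ |
| Completeness | all policies | $C^{3/2}H^3\log N/K$ | $\log N/K$ |
| Completeness | comparator | $\sqrt{CH^3\log N/K}$ | $\sqrt{C\log N/K}$ |

*Table 1. $N$ is the size or covering number of the class, and logarithmic factors are omitted. The lower bounds require $H\gtrsim\log(nK\log N)$. The third one uses polylogarithmic $C$.*

**Notation.** We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. Also $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $0/0=0$. Total variation distance is $\mathrm{TV}$, and $\mathrm{Hel}^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$, so that $\mathrm{TV}\le\mathrm{Hel}$.

Sections 2 and 3 cover earlier work and the setting. Section 4 gives the negative result and Section 5 the algorithm and its guarantees. Section 6 treats linear MDPs with unknown features. All proofs are in the appendix.

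## 2 Related works

**Offline RL.** Pessimism gives $K^{-1/2}$ rates in one environment under partial coverage, for linear MDPs (Jin et al., 2021), model classes (Uehara and Sun, 2022) and Bellman-complete classes (Xie et al., 2021). Z. Wang et al. (2024) prove variance-dependent bounds using a mean-to-variance inequality of K. Wang et al. (2024). We use a version of that inequality and the same likelihood confidence sets. Second-moment completeness appears in Agarwal et al. (2023).

**Generalization in RL.** The closest work is Wang et al. (2025), whose outer maximization we keep. It adapts an online method of Ye et al. (2023). Ghosh et al. (2021) explain why generalization can require memory. Weltevrede et al. (2026) study offline generalization through symmetry, in a different model. Our lower bounds combine two earlier ideas: hiding information in high-order correlations of a latent MDP (Kwon et al., 2021) and planting a random set of states (Foster et al., 2022).

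**Bias reduction.** Averaging over heterogeneous units removes variance but not bias (Neyman and Scott, 1948). In smooth parametric models the remaining bias is of order $1/K$ (Hahn and Newey, 2004). Our evaluator is a variant of minimax linear estimation (Donoho, 1994; Hirshberg and Wager, 2021), and its analysis uses the efficient influence function of Kallus and Uehara (2020). The second-order guarantees that we know for off-policy evaluation in MDPs with general classes also require a density-ratio class (Uehara et al., 2021).

## 3 Preliminaries

**Contextual MDP.** States, actions and rewards range over finite sets, whose sizes enter no bound. Write $x=(s,a)$ and $y=(r,s')$. An MDP $M=(M_h)_{h\le H}$ starts at $s_1$ and specifies the law $M_h(y|x)$ of the outcome of $x$ at step $h$. For a function $u$ of the outcome, $M_hu(x)$ and $\mathbb V_{M_h}u(x)$ are its conditional mean and variance. Rewards at step $h$ lie in $[0,R_h]$, where the $R_h$ are known and $\sum_hR_h\le1$.

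A context $c$ consists of an MDP $M_c$ and a behavior policy. The behavior policy is unknown, may use the history, and may depend on $M_c$ in any way.

**Policy and value function.** Let $\Pi$ be a finite class of policies, which may depend on history unless stated otherwise. Let $V^\pi_M\in[0,1]$ be the expected return and $J(\pi)=\mathbb E_cV^\pi_{M_c}$. For a fixed comparator $\pi^*\in\Pi$, define
$$\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi).$$
The upper bounds hold for any comparator. In the lower bounds, $\pi^*$ maximizes $J$ over $\Pi$ and the learner may output any policy, inside or outside $\Pi$.

**Data collection.** Contexts $c_1,\dots,c_n$ are i.i.d. Dataset $\mathcal D_i$ contains $K$ independent trajectories of the behavior policy of $c_i$. Wang et al. (2025) also assume independent trajectories for their explicit rates, although their general theorem allows adaptive collection.

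**Coverage.** Let $d^\pi_{c,h}$ and $\mu_{c,h}$ be the laws of $x_h$ in $M_c$ under $\pi$ and under the behavior policy. We call $\pi$ *$C$-covered* if $d^\pi_{c,h}\le C\mu_{c,h}$ for all $c,h$. To allow partial coverage, define
$$\tau_c(t)=\sum_{h,x}\big(d^{\pi^*}_{c,h}(x)-t\mu_{c,h}(x)\big)_+,\qquad \mathcal E(a)=\mathbb E_c\min\Big\{1,\ \inf_{t\ge1}\big(ta+\tau_c(t)\big)\Big\}.$$
If $\pi^*$ is $C$-covered, then $\mathcal E(a)\le Ca$.

**Definition 3.1.** Let $\pi$ be Markov, $\mathcal F_h\subseteq[0,1]^{\mathcal S\times\mathcal A}$ and $\mathcal F_{H+1}=\{0\}$. For $f\in\mathcal F_{h+1}$ write $f(s',\pi)=\sum_a\pi_{h+1}(a|s')f(s',a)$. An MDP $M$ is *complete* for $(\mathcal F,\pi)$ if $M_h(r+f(s',\pi))\in\mathcal F_h$ for all $h$ and all $f\in\mathcal F_{h+1}$.

## 4 Offline RL with Bellman completeness alone

Completeness and single-policy coverage are the standard assumptions of model-free offline RL. Under them, additional environments do not improve the dependence on $K$.

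**Theorem 4.1.** Let $n,K,L$ be positive integers, $C\ge32$ and $H\ge\log_2(64nKL)$. For every learner there is an instance with
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\gtrsim\min\{1,\sqrt{CL/K}\}$$
that has the following properties. The class $\Pi$ consists of two Markov policies, both $C$-covered. Every environment is complete for both policies, with known classes of size $|\mathcal F_h|\le3^L$. All environments share one known behavior policy.

*Proof.* See Appendix A. ∎

Thus, with fewer than a small constant times $CL/\epsilon^2$ trajectories per environment, accuracy $\epsilon$ requires $n>2^H/(64KL)$.

In the construction, one policy stays inside a hidden set of states. States outside the set imitate the opposite dynamics. They restore completeness through high-variance transitions to uncovered pairs. Either covering those pairs or modeling the variances removes this obstruction, as Section 5.3 shows.

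## 5 Optimal offline RL with zero-shot generalization

### 5.1 Debiased pessimistic evaluation

An estimate that will be averaged over environments only needs to be pessimistic on average. We therefore penalize bias plus *variance*, where a confidence bound would penalize bias plus standard deviation.

Assume $K\ge2H$, since otherwise the rates below are trivial, and put $m=\lfloor K/(2H)\rfloor$. By taking one transition from each trajectory, split a dataset into two independent parts $\mathcal D'$ and $\mathcal D''$, each with $m$ independent transitions per step. A *confidence oracle* $\mathbb O(\mathcal D',\pi)$ returns a set of MDPs. It is *valid* if, for every $c$ and $\pi$, the set contains $M_c$ with probability at least $1-1/K$.

**Algorithm 1: Debiased Pessimistic Evaluation (DPE).** The input is a dataset, a policy $\pi$ and an oracle $\mathbb O$.

1. Let $\widehat{\mathcal M}=\mathbb O(\mathcal D',\pi)$ and write $\mathcal D''=\{(x_{hk},y_{hk})\}_{h\le H,k\le m}$.
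2. Among statistics $T=\sum_{h,k}T_{hk}(y_{hk})$, choose one that minimizes, to within $1/K$,
$$\Gamma(T)=\sup_{M\in\widehat{\mathcal M}}\Big\{|\mathbb E_MT-V_M^\pi|+\mathrm{Var}_MT\Big\}.$$
Here the $x_{hk}$ are held fixed and $y_{hk}\sim M_h(\cdot|x_{hk})$ independently. The choice does not use the observed $y_{hk}$. Put $\Gamma=\Gamma(T)$, or $\Gamma=1$ if $\widehat{\mathcal M}$ is empty.
3. If $\Gamma>1/2$, return $\hat V=0$. Otherwise clip the observed $T$ to $[-1,2]$, obtaining $\bar T$, and return $\hat V=\bar T-2\Gamma$.

Step 2 is a convex program and uses no coverage parameter. Define $\gamma_c(\pi)=\mathbb E[\min\{\Gamma,1\}\mid c]+1/K$.

**Lemma 5.1.** For a valid oracle and $V=V^\pi_{M_c}$,
$$\mathbb E[e^{(\hat V-V)/2}\mid c]\le1+5/K,\qquad \mathbb E[e^{(V-\hat V)/2}\mid c]\le1+5\gamma_c(\pi).$$

The environments may share an unknown representation $\phi^*$ from a finite class $\Phi$. Suppose that we have oracles $\mathbb O_{\phi,\phi'}$ that are valid whenever $\phi^*\in\{\phi,\phi'\}$. If there is no representation to learn, take $|\Phi|=1$.

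**Algorithm 2: Debiased PERM.** Let $\hat V_i(\pi,\phi,\phi')$ be the output of DPE on $(\mathcal D_i,\pi,\mathbb O_{\phi,\phi'})$. Return
$$\hat\pi\in\arg\max_{\pi\in\Pi}\hat J(\pi),\qquad \hat J(\pi)=\max_{\phi}\min_{\phi'}\frac1n\sum_{i=1}^n\hat V_i(\pi,\phi,\phi').$$

Each evaluation involves one policy and two representations. This is why $K$ need not grow with $|\Pi|$ or $|\Phi|$.

**Theorem 5.2.** Let $\gamma^\phi_c$ denote $\gamma_c$ for the oracle $\mathbb O_{\phi^*,\phi}$. With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\lesssim\underbrace{\sqrt{\frac{\log(2|\Pi|/\delta)}n}+\frac{\log|\Phi|}n}_{\mathrm{SL}}+\max_\phi\mathbb E_c\gamma_c^\phi(\pi^*).$$

**Corollary 5.3 (non-i.i.d. environments).** Fix a valid oracle. Let an adversary choose each $c_i$ after seeing the earlier datasets. Draw $\pi_i$ with probability proportional to $\exp(\lambda\sum_{j<i}\hat V_j(\pi))$, where $\lambda=\sqrt{\log|\Pi|/n}$. Then
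$$\mathbb E\sum_{i=1}^n\big(V^{\pi^*}_{M_{c_i}}-V^{\pi_i}_{M_{c_i}}\big)\lesssim\sqrt{n\log|\Pi|}+\mathbb E\sum_{i=1}^n\gamma_{c_i}(\pi^*).$$

*Proofs.* See Appendix B.1. ∎

The upper bounds below are proved by bounding $\gamma_c(\pi^*)$ for each context, so they apply to this corollary too.

### 5.2 Model-based approach

Suppose that we know classes $\mathcal M_\phi$ of size at most $N$, and that every $M_c$ lies in $\mathcal M_{\phi^*}$. Let $\mathbb O_{\phi,\phi'}$ return the models in $\mathcal M_\phi\cup\mathcal M_{\phi'}$ whose log-likelihood on $\mathcal D'$ is within $\log(2NK)$ of the maximum.

**Theorem 5.4.** With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\lesssim\mathrm{SL}+\mathcal E\Big(\frac{H\log(NK)}K\Big).$$
If $\pi^*$ is $C$-covered, the last term is at most $CH\log(NK)/K$.

*Proof.* See Appendices B.2 and B.3. ∎

The main tool is a second-order simulation lemma with no dependence on the horizon (Lemma B.1). It shows that one statistic has bias $\tilde O(1/K)$ under all plausible models at once. That statistic involves the true density ratios, but the algorithm never estimates them. Its existence is enough to bound the value of the program in step 2.

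**Theorem 5.5.** Let $n,K,L\ge1$ and $P\ge2$ be integers and $\ell=\lceil\log_2(8nKL)\rceil$. Suppose that $C\ge36$, $H\ge4\ell$ and $L\ge\ell$. For every learner there is an instance with
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\gtrsim\min\Big\{1,\ \sqrt{\frac{\log P}n}+\frac{CHL}{K\ell}\Big\}.$$
The instance has a known model class of size at most $2^L$, at most $P$ policies, all Markov and $C$-covered, and one known behavior policy.

*Proof.* See Appendix C. ∎

For $|\Phi|=1$ and $N=2^L$, Theorems 5.4 and 5.5 differ only by the factor $\ell$.

**Remark 5.6.** The March 2025 version of Wang et al. (2025) states a bound for a second algorithm, PPPO, with $\log|\mathcal A|$ in place of $\log|\Pi|$. No algorithm can satisfy such a bound. Let $H=|\mathcal A|=2$. Let a uniform context $c\in[D]$ lead to state $c$, where only the action $f(c)$ is rewarded. For random $f$ and $D\gg n$, the correct actions at unseen states are independent fair coins. The suboptimality is therefore at least $1/3$ with probability close to one, even if $K=\infty$. The proof given for PPPO telescopes KL terms whose expectations are taken in different environments.

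### 5.3 Model-free approach

Now let the policies be Markov. For each $\pi$, suppose that we know classes $\mathcal F_h$, possibly depending on $\pi$, for which every $M_c$ is complete. Put
$$\mathcal U_h=\{r+f(s',\pi),\ \ f(s',\pi)-f'(s',\pi)\ :\ f,f'\in\mathcal F_{h+1}\}.$$
The oracle also takes classes $\mathcal V_h\subseteq[0,1]^{\mathcal S\times\mathcal A}$ that contain the constants $0$ and $1$, and possibly nothing else. We say that *variances are realizable* if $\mathbb V_{M_{c,h}}u\in\mathcal V_h$ for all $c,h$ and $u\in\mathcal U_h$.

Let $\bar{\mathcal F}_h\subseteq\mathcal F_h$ and $\bar{\mathcal V}_h\subseteq\mathcal V_h$ be $1/K$-nets in the supremum norm, of size at most $N$. Define $\bar{\mathcal U}_h$ as above from $\bar{\mathcal F}_{h+1}$, and set
$$\mathcal G_h=\bar{\mathcal F}_h\cup(\bar{\mathcal F}_h-\bar{\mathcal F}_h),\qquad \Psi_h=\Big\{\frac{g-g'}{|g-g'|+v}:g,g'\in\mathcal G_h,\ v\in\bar{\mathcal V}_h\Big\}.$$
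Let $\alpha=\log(NK)/m$, let $\hat{\mathbb E}'_h$ be the average over step $h$ of $\mathcal D'$, and let $c_0$ be a large absolute constant. The oracle returns all complete $M$ such that
$$|\hat{\mathbb E}'_hZ|\le c_0\Big(\sqrt{\alpha\hat{\mathbb E}'_hZ^2}+\alpha\Big)\quad\text{for }Z=\psi(x)\big(u(y)-M_hu(x)\big)\tag{1}$$
and all $h$, $u\in\bar{\mathcal U}_h$ and $\psi\in\Psi_h$. When $|\Phi|>1$, the classes depend on $(\phi,\phi')$, and the assumptions are needed only for pairs that contain $\phi^*$.

**Theorem 5.7.** With probability at least $1-\delta$, we have $\mathrm{SubOpt}(\hat\pi)\lesssim\mathrm{SL}+\mathrm{RL}$, where:

1. $\mathrm{RL}=\sqrt{CH^3\log(NK)/K}$ if $\pi^*$ is $C$-covered;
2. $\mathrm{RL}=C^{3/2}H^3\log(NK)/K$ if every policy, inside or outside $\Pi$, is $C$-covered;
3. $\mathrm{RL}=\mathcal E(H^2\log(NK)/K)$ if variances are realizable.

*Proof.* See Appendix B.4. ∎

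Theorem 4.1 shows that part 1 is optimal up to powers of $H$ and logarithms. Remark C.1 shows that parts 2 and 3 have the optimal dependence on $K$ and $\log N$, up to logarithms.

## 6 Generalization for linear MDPs with unknown features

**Corollary 6.1.** Suppose that $M_{c,h}(y|x)=\langle\phi^*(x),\nu_{c,h}(y)\rangle$ for an unknown $d$-dimensional feature map $\phi^*\in\Phi$ and unknown $\nu_{c,h}$. If the policies are Markov and $\pi^*$ is $C$-covered, then with probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\lesssim\sqrt{\frac{\log(2|\Pi|/\delta)}n}+\frac{\log|\Phi|}n+\frac{CH^2d\log K}K.$$

*Proof.* See Appendix D. ∎

The bound is meaningful when $K\ll\log|\Phi|$, so no single dataset has to be large enough to learn the features.

## 7 Conclusion and Future Work

With many environments, order $1/\epsilon$ trajectories from each are necessary and sufficient for general model classes. For value function classes, the answer is $1/\epsilon$ or $1/\epsilon^2$ depending on the assumptions.

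Several questions remain. Algorithm 2 enumerates policies and representations, and we make no claim of computational efficiency. We have not determined the powers of $H$ in Theorem 5.7, or the power of $C$ in its second part. Our upper bounds do not cover adaptive collection within an environment, and our lower bounds on the RL error use behavior policies with memory.

# Appendix

Appendix A proves Theorem 4.1. Appendix B proves the upper bounds of Section 5, Appendix C proves Theorem 5.5, and Appendix D proves Corollary 6.1.

## A Results in Section 4

**Lemma A.1.** Consider two context distributions, with objectives $J_\pm$ and laws $\mathbb P_\pm$ of the full data. Suppose that

- $\max_\Pi J_+\ge\frac12+g$ and $\max_\Pi J_-\ge\frac12$;
- $J_+(\pi)+J_-(\pi)\le1$ for every policy $\pi$;
- $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le g/2$.

Then every learner has expected suboptimality at least $g/4$ on one of the two.

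*Proof.* We have $\mathbb E_+J_+(\hat\pi)+\mathbb E_-J_-(\hat\pi)\le\mathbb E_+[J_+(\hat\pi)+J_-(\hat\pi)]+g/2\le1+g/2$. So the two expected suboptimalities sum to at least $g/2$. ∎

### Proof of Theorem 4.1

Put $b=16/C\le1/2$ and $g=\frac18\min\{1,\sqrt{L/(Kb)}\}$. Note that $g\ge1/(8\sqrt K)$.

**Environments.** The actions are *go* and *reset*. After step 1, the states are *regular* states $(j,u,\omega)$ and *spikes* $(j,u,*)$. Here $j\in[L]$, $u=\pm1$, and the label $\omega$ lies in $[\Omega]$ for a large multiple $\Omega$ of 4.

An environment is specified by signs $\theta_{h,j}$ for $2\le h\le H$ and a set $G\subset[\Omega]$ of size $\Omega/4$. Below, $\omega'$ is a fresh uniform element of $G$.

Reset always leads to a uniformly random regular state. At $s_1$, go leads to $(j,1,\omega')$ with $j$ uniform. At steps $2\le h<H$, with $\theta=\theta_{h,j}$, go acts as follows.

- From $(j,u,\omega)$ with $\omega\in G$, it leads to $(j,u\theta,\omega')$.
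- From $(j,u,\omega)$ with $\omega\notin G$, it leads to $(j,-u\theta,\omega')$ with probability $1/3$, and to $(j,v,*)$ with probability $(1+4guv\theta)/3$ for each $v=\pm1$.
- From $(j,u,*)$, it leads to $(j,u\theta,*)$.

Define $\chi(s,\text{reset})=0$, $\chi((j,u,\omega),\text{go})=gu$ and $\chi((j,u,*),\text{go})=u/2$. The only reward is at step $H$. It is Bernoulli with mean $\frac12+\theta_{H,j}\chi(x_H)$.

For $\sigma=\pm1$, the context distribution draws $G$ uniformly. Independently, it draws the signs uniformly subject to $\prod_h\theta_{h,j}=\sigma$ for every $j$.

Let $\Pi$ consist of "always go" and "always reset". Their values are $\frac12+\sigma g$ and $\frac12$. Negating all $\theta_{H,j}$ exchanges the two distributions, preserves the transitions, and replaces each mean reward $p$ at step $H$ by $1-p$. Hence $J_++J_-=1$ for every policy.

**Completeness.** For $h\ge2$, let $\mathcal F_h$ consist of the functions $f_\zeta=\frac12+\zeta_j\chi$ with $\zeta\in\{-1,0,1\}^L$. For $2\le h<H$,
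$$\mathbb E[\chi(s',\text{go})\mid x]=\theta_{h,j}\chi(x).$$
The only case that needs a calculation is go with $\omega\notin G$, where the left side is $-gu\theta/3+4gu\theta/3=gu\theta$.

Go preserves $j$, and reset makes $u$ uniform given $j$. So the backup of $f_\zeta$ is $f_{(\zeta_j\theta_{h,j})_j}$ under "always go" and $f_0$ under "always reset". The mean terminal reward lies in $\mathcal F_H$. The backups to step 1 do not depend on the environment and take at most $3^L$ values. We let them form $\mathcal F_1$.

**Coverage.** The behavior policy resets immediately after each go. At all other times it plays go with probability $b$. The previous action is thus reset with probability at least $1/2$. For $h\ge2$ and regular $s$, this gives $\mu_h(s,\text{go})\ge b/(4L\Omega)$ and $\mu_h(s,\text{reset})\ge1/(8L\Omega)$.

Both policies in $\Pi$ avoid spikes. Their occupancies are at most $4/(L\Omega)$ and $1/(2L\Omega)$ respectively. At step 1 the ratios are at most $1/b$. So both policies are $C$-covered.

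**Removing the labels.** Consider the data of one environment. Given the environment and the past, each label takes any particular value with probability at most $4/\Omega$. So two observed labels coincide with probability at most $2(KH)^2/\Omega$.

Since $G$ is uniform, the law of the data is invariant under permutations of $[\Omega]$. Given that the labels are distinct, they therefore form a uniformly random sequence of distinct elements, whatever the rest of the data. It follows that deleting the labels reduces the TV distance between the cases $\sigma=\pm1$ by at most $4(KH)^2/\Omega$.

**The unlabeled data.** Condition on all actions, on the states at step 2, and on all states that follow a reset, all without labels. The law of this skeleton does not depend on the signs.

A go at step $2\le h<H$ follows a reset, so its deleted label lies in $G$ with probability $1/4$, independently of the rest. Its outcome is thus a regular state of sign $v$ with probability $1/4$, or a spike of sign $v$ with probability $1/4+guv\theta_{h,j}$, for each $v=\pm1$. At step $H$, the outcome of go is Bernoulli with mean $\frac12+gu\theta_{H,j}$. In both cases, the two values of $\theta_{h,j}$ give laws with $\mathrm{Hel}^2\le16g^2$.

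Given the skeleton and the signs, these outcomes are independent, and no other observation depends on the signs. Let $N_{h,j}$ count the go actions at step $h$ with index $j$. Let $P^\pm_{h,j}$ be the joint law of their outcomes when $\theta_{h,j}=\pm1$. Subadditivity of $\mathrm{Hel}^2$ gives $\mathrm{TV}(P^+_{h,j},P^-_{h,j})\le4g\sqrt{N_{h,j}}$.

Averaged over the signs, the outcomes with index $j$ have law
$$\bigotimes_{h=2}^H\frac{P^+_{h,j}+P^-_{h,j}}2+\sigma\bigotimes_{h=2}^H\frac{P^+_{h,j}-P^-_{h,j}}2,$$
independently across $j$. The conditional TV distance is therefore at most $\sum_j\prod_{h=2}^H4g\sqrt{N_{h,j}}$.

A single trajectory plays go with index $j$ at all steps of a set $I$ with probability at most $(b/L)^{|I|}$, because each such go needs a fresh index and a fresh coin. Expanding the product over trajectories gives $\mathbb E\prod_hN_{h,j}\le(Kb/L)^{H-1}$. By Jensen's inequality, the unlabeled data of one environment have TV distance at most
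$$L\big(4g\sqrt{Kb/L}\big)^{H-1}\le L2^{1-H}.$$

For $n$ environments with labels, the distance is at most $nL2^{1-H}+4n(KH)^2/\Omega$. The first term is at most $1/(32K)\le g/4$, so the sum is at most $g/2$ for large $\Omega$. Lemma A.1 finishes the proof. ∎

## B Proof of the upper bounds in Section 5

### B.1 Proofs of Lemma 5.1, Theorem 5.2 and Corollary 5.3

*Proof of Lemma 5.1.* Condition on $c$, $\mathcal D'$ and the $x_{hk}$, and suppose that $M_c\in\widehat{\mathcal M}$.

If $\Gamma\le1/2$, then $\mathbb ET\in[-\frac12,\frac32]$, so
$$|T-\bar T|\le\big(|T-\mathbb ET|-\tfrac12\big)_+\le\tfrac12(T-\mathbb ET)^2.$$
Hence $X=\bar T-V\in[-2,2]$ satisfies $|\mathbb EX|\le\Gamma$ and $\mathbb EX^2\le\mathbb E(T-V)^2\le\Gamma$. Since $e^z\le1+z+z^2$ on $[-1,1]$, we get $\mathbb Ee^{\pm X/2}\le e^\Gamma$. As $\hat V-V=X-2\Gamma$,
$$\mathbb Ee^{(\hat V-V)/2}\le1,\qquad\mathbb Ee^{(V-\hat V)/2}\le1+4\min\{\Gamma,1\}.$$

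If $\Gamma>1/2$, both inequalities hold because $\hat V=0$. Finally, $M_c\notin\widehat{\mathcal M}$ with probability at most $1/K$, and both exponentials are always at most $e^{3/2}<5$. ∎

*Proof of Theorem 5.2.* Let $J_n(\pi)=\frac1n\sum_iV^\pi_{M_{c_i}}$ and $\iota=\frac2n\log(3|\Pi||\Phi|/\delta)$. We multiply the bounds of Lemma 5.1 over the independent environments, and apply Markov's inequality and a union bound. With probability at least $1-2\delta/3$, for all $\pi$,
$$\hat J(\pi)\le\max_\phi\frac1n\sum_i\hat V_i(\pi,\phi,\phi^*)\le J_n(\pi)+\frac{10}K+\iota,$$
$$\hat J(\pi^*)\ge\min_\phi\frac1n\sum_i\hat V_i(\pi^*,\phi^*,\phi)\ge J_n(\pi^*)-10\max_\phi\mathbb E_c\gamma_c^\phi(\pi^*)-\iota.$$
By Hoeffding's inequality, $\max_\pi|J_n(\pi)-J(\pi)|\le\sqrt{\log(6|\Pi|/\delta)/(2n)}$ with probability at least $1-\delta/3$.

Now use $\hat J(\hat\pi)\ge\hat J(\pi^*)$ and $\gamma_c\ge1/K$. The term $\log(2|\Pi|/\delta)/n$ is at most its square root unless the claim is trivial. ∎

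*Proof of Corollary 5.3.* The estimates lie in $[-2,2]$. So exponential weights has regret at most $\log|\Pi|/\lambda+2\lambda n$ on them (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By Lemma 5.1 and Jensen's inequality, given the past and $c_i$, the mean of $\hat V_i(\pi)-V^\pi_{M_{c_i}}$ lies in $[-10\gamma_{c_i}(\pi),10/K]$. Taking expectations gives the claim. ∎

### B.2 A second-order simulation lemma

For the rest of Appendix B, fix a context and drop it from the notation. Write $M^*$ for its MDP and $\pi=\pi^*$. Let $\mathbb E_\pi$ be the expectation over trajectories of $\pi$ in $M^*$, and let $z_h$ be the history up to and including $a_h$.

For another MDP $M$, let $Q^M_h(z_h)$ and $V^M_{h+1}(z_h,y)$ be the expected remaining rewards of $\pi$. Stars denote these quantities for $M^*$. Put
$$Y_h=r+V^*_{h+1}\in[0,1],\qquad U_h=V^M_{h+1}-V^*_{h+1}\in[-1,1].$$
Define the following functions of $z_h$:
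$$e_h=(M_h-M^*_h)Y_h,\qquad\rho_h=(M_h-M^*_h)U_h,\qquad\xi_h=e_h+\rho_h,$$
$$\sigma_h^2=\mathbb V_{M^*_h}Y_h,\qquad\kappa_h^2=\mathbb V_{M^*_h}U_h,\qquad q_h=Q^M_h-Q^*_h.$$
The Bellman equations give $\mathbb E_\pi[q_{h+1}|z_h]=M_h^*U_h=q_h-\xi_h$, with $q_{H+1}=0$. Hence
$$V^\pi_M-V^\pi_{M^*}=\sum_h\mathbb E_\pi e_h+\sum_h\mathbb E_\pi\rho_h.\tag{2}$$
The first sum is linear in $M-M^*$. The next lemma bounds the second.

**Lemma B.1.** Suppose that $\eta_h\ge0$ satisfy $|e_h|\le2\eta_h(\sigma_h+\eta_h)$ and $|\rho_h|\le2\eta_h(\kappa_h+\eta_h)$. Then
$$\sum_h\mathbb E_\pi|\rho_h|\le28\sum_h\mathbb E_\pi\eta_h^2.$$

*Proof.* Let $D=\sum_h\mathbb E_\pi\eta_h^2$ and $X=\sum_h\mathbb E_\pi|q_h\xi_h|$. We have
$$\kappa_h^2\le\mathbb E_\pi[q_{h+1}^2|z_h]-(q_h-\xi_h)^2\le\mathbb E_\pi[q_{h+1}^2|z_h]-q_h^2+2|q_h\xi_h|.$$
Telescoping gives
$$\sum_h\mathbb E_\pi\kappa_h^2\le2X.\tag{3}$$

Next let $W_h=\mathbb E_\pi[\sum_{j\ge h}\sigma_j^2|z_h]$. By the law of total variance, $W_h$ is at most the conditional variance of the return, so $W_h\le1$.

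We use the potential $B_h=q_h^2/(1+W_h)$, borrowed from the Bellman-function proof of the Carleson embedding theorem (Nazarov et al., 1999). The map $(q,W)\mapsto q^2/(1+W)$ is convex, and $\mathbb E_\pi[W_{h+1}|z_h]=W_h-\sigma_h^2$. Jensen's inequality therefore gives
$$\mathbb E_\pi[B_{h+1}|z_h]\ge\frac{(q_h-\xi_h)^2}{1+W_h-\sigma_h^2}\ge B_h+\frac{q_h^2\sigma_h^2}4-2|q_h\xi_h|.$$
Since $B_{H+1}=0\le B_1$, telescoping gives
$$\sum_h\mathbb E_\pi q_h^2\sigma_h^2\le8X.\tag{4}$$

Now use $|q_h|\le1$, the hypotheses, Cauchy–Schwarz, (3) and (4):
$$X\le\sum_h\mathbb E_\pi\big(|q_he_h|+|\rho_h|\big)\le2\sqrt{8DX}+2\sqrt{2DX}+4D.$$
Solving this quadratic inequality gives $\sqrt X\le9\sqrt D$. Hence $\sum_h\mathbb E_\pi|\rho_h|\le2\sqrt{2DX}+2D\le28D$. ∎

**A candidate for step 2 of DPE.** Fix $t\ge1$. Let $w_h=\min\{t,d_h^\pi/\mu_h\}$, with $w_h=0$ where $\mu_h=0$. Then $w_h\mu_h\le d_h^\pi$ and $\sum_{h,x}(d_h^\pi-w_h\mu_h)(x)=\tau(t)$.

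Average out the history by setting $\bar Y_h(x,y)=\mathbb E_\pi[Y_h(z_h,y)|x_h=x]$, with $\bar Y_h=0$ where $d^\pi_h(x)=0$. Let $\bar e_h=(M_h-M_h^*)\bar Y_h$. Then $|\bar e_h|\le1$ and $\mathbb E_\pi\bar e_h=\mathbb E_\pi e_h$.

With $\hat{\mathbb E}''_h$ the average over step $h$ of $\mathcal D''$, define
$$T^\circ=V^\pi_{M^*}+\sum_h\hat{\mathbb E}''_h\big[w_h(\bar Y_h-M^*_h\bar Y_h)\big].$$
This statistic has the form required in step 2, so $\Gamma\le\Gamma(T^\circ)+1/K$ whenever $\widehat{\mathcal M}$ is nonempty. Put $S_M=\sum_h(\hat{\mathbb E}''_h-\mathbb E_{\mu_h})[w_h\bar e_h]$. By (2) and the independence of the outcomes,
$$|\mathbb E_MT^\circ-V^\pi_M|\le|S_M|+\tau(t)+\sum_h\mathbb E_\pi|\rho_h|,\tag{5}$$
$$\mathrm{Var}_MT^\circ=\frac1m\sum_h\hat{\mathbb E}''_h\big[w_h^2\,\mathbb V_{M_h}\bar Y_h\big].\tag{6}$$

### B.3 Proof of Theorem 5.4

Let $\beta=\log(2NK)$ and, in this subsection, $\alpha=\beta/m$. By Theorem 5.2, it suffices to prove validity and $\gamma(\pi)\lesssim t\alpha+\tau(t)$ for every $t\ge1$. We may assume $t\alpha\le1$. Put $\eta_h(x)=\mathrm{Hel}(M_h(\cdot|x),M^*_h(\cdot|x))$.

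**The confidence set.** Let $\Lambda_M$ be the likelihood ratio of $M$ to $M^*$ on $\mathcal D'$. Since $\mathbb E\Lambda_M\le1$, the model $M^*$ is excluded with probability at most $2Ne^{-\beta}=1/K$. So the oracle is valid. Moreover,
$$\mathbb P(M\in\widehat{\mathcal M})\le e^{\beta/2}\,\mathbb E\sqrt{\Lambda_M}\le\exp\Big(\frac\beta2-\frac m2\sum_h\mathbb E_{\mu_h}\eta_h^2\Big).$$
Thus, with probability at least $1-1/K$, the set $\widehat{\mathcal M}$ lies in the deterministic set $\mathcal M_0$ of candidate models with $\sum_h\mathbb E_{\mu_h}\eta_h^2\le3\alpha$.

**Bias.** Multiply the identity $p-p^*=2\sqrt{p^*}(\sqrt p-\sqrt{p^*})+(\sqrt p-\sqrt{p^*})^2$ by $u-M_h^*u$, sum over outcomes, and apply Cauchy–Schwarz. For $u$ with values in $[-1,1]$, this gives
$$|(M_h-M_h^*)u|\le2\eta_h\sqrt{\mathbb V_{M_h^*}u}+2\eta_h^2.$$
So Lemma B.1 applies. Since $\eta_h^2\le2$, every $M\in\mathcal M_0$ satisfies
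$$\sum_h\mathbb E_\pi|\rho_h|\le28\big(3t\alpha+2\tau(t)\big).$$

The quantity $S_M$ is a sum of $mH$ independent centered terms, each bounded by $2t/m$. Since $|\bar e_h|\le\eta_h$, its variance is at most $3t^2\alpha/m$. Likewise, $\sum_h\hat{\mathbb E}''_h\eta_h^2$ is a sum of independent terms in $[0,2/m]$ with mean at most $3\alpha$. By Bernstein's inequality and a union bound, with probability at least $1-1/K$,
$$|S_M|\lesssim t\alpha\quad\text{and}\quad\sum_h\hat{\mathbb E}''_h\eta_h^2\lesssim\alpha\qquad\text{for all }M\in\mathcal M_0.$$
On this event the right side of (5) is $\lesssim t\alpha+\tau(t)$.

**Variance.** From $p\le2p^*+2(\sqrt p-\sqrt{p^*})^2$ we get $\mathbb V_{M_h}\bar Y_h\le2\mathbb V_{M_h^*}\bar Y_h+2\eta_h^2$. On the same event, (6) is therefore at most
$$\frac{2t}m\sum_h\hat{\mathbb E}''_h\big[w_h\mathbb V_{M_h^*}\bar Y_h\big]+O(t^2\alpha/m).$$
The second term is $\lesssim(t\alpha)^2\le t\alpha$. The first does not depend on $M$. By convexity of the variance, its expectation is at most $\frac{2t}m\sum_h\mathbb E_\pi\sigma_h^2\le\frac{2t}m$.

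The failure events have total probability $O(1/K)$. Hence $\mathbb E\min\{\Gamma,1\}\lesssim t\alpha+\tau(t)$. Since $m\ge K/(4H)$, the theorem follows. ∎

### B.4 Proof of Theorem 5.7

Here $\alpha=\log(NK)/m$, and we may assume $\alpha\le1$.

**Lemma B.2.** With probability at least $1-1/K$, the set $\widehat{\mathcal M}$ contains $M^*$ and the following holds. For all $M\in\widehat{\mathcal M}$, $h$, $u\in\mathcal U_h$ and $v\in\mathcal V_h$, the function $\Delta=(M_h-M_h^*)u$ satisfies
$$\mathbb E_{\mu_h}\frac{\Delta^2}{|\Delta|+v}\lesssim\alpha+\sqrt{\alpha\,\mathbb E_{\mu_h}(\mathbb V_{M^*_h}u-v)_+}.\tag{7}$$

*Proof.* There are at most $H(2N)^{O(1)}$ functions $Z=\psi(u-g)$ with $\psi\in\Psi_h$, $u\in\bar{\mathcal U}_h$ and $g\in\mathcal G_h$, and they are bounded by 3. Apply Bernstein's inequality to each $Z$ and $Z^2$, and recall that $H\le K$. With probability at least $1-1/K$, all of them satisfy
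$$|\hat{\mathbb E}'_hZ-\mathbb EZ|\lesssim\sqrt{\alpha\mathbb EZ^2}+\alpha,\qquad|\hat{\mathbb E}'_hZ^2-\mathbb EZ^2|\le\tfrac12\mathbb EZ^2+O(\alpha).$$

If $M$ is complete, then $M_hu$ is within $2/K\lesssim\alpha$ of $\mathcal G_h$. So these inequalities hold for all the functions $Z$ in (1), simultaneously for all complete $M$. For $M^*$ we have $\mathbb EZ=0$, so $M^*$ passes (1) when $c_0$ is large. Every $M$ that passes satisfies
$$|\mathbb EZ|\lesssim\sqrt{\alpha\mathbb EZ^2}+\alpha.\tag{8}$$

First let $u\in\bar{\mathcal U}_h$ and $v\in\bar{\mathcal V}_h$. Choose $\bar\Delta\in\mathcal G_h-\mathcal G_h$ within $4/K$ of $\Delta$. Take $\psi=\bar\Delta/(|\bar\Delta|+v)$ and $D=\mathbb E_{\mu_h}[\psi\bar\Delta]$. Then $\mathbb EZ=-D+O(\alpha)$. Since $\psi^2(|\bar\Delta|+v)=\psi\bar\Delta$ and $|\Delta|\le2$,
$$\mathbb EZ^2=\mathbb E_{\mu_h}\big[\psi^2(\mathbb V_{M_h^*}u+\Delta^2)\big]\lesssim D+\mathbb E_{\mu_h}(\mathbb V_{M_h^*}u-v)_++\alpha.$$
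Substituting into (8) and solving for $D$ bounds $D$ by the right side of (7).

Finally, $\Delta^2/(|\Delta|+v)$ is 1-Lipschitz in each argument. Replacing $\bar\Delta$ by $\Delta$, and the net points by general $u$ and $v$, changes both sides by $O(\alpha)$. ∎

We work on this event and take $M\in\widehat{\mathcal M}$. As $\pi$ is Markov, the quantities of Appendix B.2 depend on $z_h$ only through $x_h$. Completeness gives $Q^M_h,Q^*_h\in\mathcal F_h$, so $Y_h$, $U_h$ and $Y_h+U_h$ belong to $\mathcal U_h$. Their variances are at most 1. Taking $v=1$ in (7) therefore gives
$$\mathbb E_{\mu_h}e_h^2\lesssim\alpha,\qquad\mathbb E_{\mu_h}\xi_h^2\lesssim\alpha.\tag{9}$$

**Part 1.** By (2) and (9), $|V^\pi_M-V^\pi_{M^*}|\lesssim H\sqrt{C\alpha}$. The constant statistic $T=V^\pi_{M^*}$ then shows that $\gamma(\pi)\lesssim H\sqrt{C\alpha}$.

**A common bound for parts 2 and 3.** We have $w_h\bar e_h=w_he_h$ and $e_h\in\mathcal F_h-Q_h^*$. Apply Bernstein's inequality on $\mathcal D''$ to $w_h(f-Q_h^*)$ for all $h$ and $f\in\bar{\mathcal F}_h$. Together with (9), this gives $\sup_{M\in\widehat{\mathcal M}}|S_M|\lesssim Ht\alpha$, except with probability $1/K$.

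The variance (6) is at most $\frac1m\sum_h\hat{\mathbb E}''_hw_h^2$, whose expectation is at most $Ht/m$. So if a constant $R$ bounds $\sum_h\mathbb E_\pi|\rho_h|$ for all $M\in\widehat{\mathcal M}$ on the event of Lemma B.2, then
$$\gamma(\pi)\lesssim Ht\alpha+\tau(t)+R.\tag{10}$$

**Part 2.** Take $t=C$, so that $\tau(t)=0$. Unrolling the recursion for $q_h$ gives $U_h(s)=\mathbb E_\pi[\sum_{j>h}\xi_j\mid s_{h+1}=s]$, where $\pi$ is run from $s$.

Let $\pi'$ follow the behavior policy for $h$ steps and then follow $\pi$. This policy is $C$-covered. By Jensen's inequality and (9),
$$\mathbb E_{\mu_h}\kappa_h^2\le\mathbb E_{\pi'}U_h(s_{h+1})^2\le H\sum_{j>h}\mathbb E_{\pi'}\xi_j^2\lesssim H^2C\alpha.$$
Now (7) with $u=U_h$ and $v=0$ gives $\mathbb E_{\mu_h}|\rho_h|\lesssim H\sqrt C\,\alpha$. So we can take $R\lesssim H^2C^{3/2}\alpha$ in (10).

**Part 3.** Define
$$\eta_h^2=\frac{e_h^2}{|e_h|+\sigma_h^2}+\frac{\rho_h^2}{|\rho_h|+\kappa_h^2}\le3.$$
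Since $\sigma_h^2,\kappa_h^2\in\mathcal V_h$, inequality (7) gives $\mathbb E_{\mu_h}\eta_h^2\lesssim\alpha$. From $e_h^2\le\eta_h^2(|e_h|+\sigma_h^2)$ we get $|e_h|\le\eta_h(\sigma_h+\eta_h)$, and similarly for $\rho_h$. By Lemma B.1, we can take $R\lesssim Ht\alpha+\tau(t)$ in (10), for every $t\ge1$.

In each case, Theorem 5.2 and $\alpha\lesssim H\log(NK)/K$ complete the proof. ∎

## C Proof of Theorem 5.5

It suffices to prove the two terms on separate instances. In both, *win* and *lose* are absorbing states, and the only reward is 1 for being in *win* at step $H$.

### C.1 The SL term

Let $D=\min\{\lfloor\log_2P\rfloor,n\}$. An environment is a pair $(j,v)\in[D]\times\{\pm1\}$. From $s_1$, both actions lead to state $j$. There action $v$ wins and action $-v$ loses. There are $2D\le2^L$ models. Let $\Pi$ consist of the $2^D$ choices of one action per state $j$. Under the uniform behavior policy, all are 4-covered.

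Draw $j$ uniformly and let $\mathbb P(v=1|j)=\frac12+g\zeta_j$, where $\zeta\in\{\pm1\}^D$ is unknown and $g=c_1\sqrt{D/n}$. Changing one coordinate of $\zeta$ changes the data law by $O(ng^2/D)=O(c_1^2)$ in KL divergence. A wrong action at one state costs $2g/D$. For a small constant $c_1$, Assouad's lemma gives expected suboptimality $\gtrsim g$.

### C.2 The RL term

Put
$$B=\lfloor L/\ell\rfloor,\qquad\nu=\frac{72}{CH},\qquad p=\min\Big\{\frac1B,\frac1{2K\nu}\Big\},\qquad g=\frac{Bp}2.$$
The hypotheses give $\ell\nu\le1/2$, $g\ge1/(2K)$ and $g\gtrsim\min\{1,CHL/(K\ell)\}$.

**Environments.** There are $B$ blocks. Block $j$ has a waiting state $(j,0)$ and states $(j,i,u)$ with $i\in[\ell]$ and $u=\pm1$. The actions are *go* and $\text{jump}_0,\dots,\text{jump}_\ell$. An environment is a table of signs $\theta_{j,i}$, so there are $2^{B\ell}\le2^L$ models.

- At $s_1$, go leads to each $(j,0)$ with probability $p$, and otherwise wins or loses with equal probability. Every jump at $s_1$ wins or loses with equal probability.
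- In block $j$, $\text{jump}_0$ leads to $(j,0)$. For $i\ge1$, $\text{jump}_i$ leads to $(j,i,u)$ with $u$ uniform.
- For $i<\ell$, go leads from $(j,i,u)$ to $(j,i+1,u\theta_{j,i})$. At $(j,\ell,u)$, go wins if $u\theta_{j,\ell}=1$ and loses otherwise.
- At $(j,0)$, go either stays or moves to $(j,1,1)$. The step-dependent probabilities are chosen so that, under "always go", the arrival time at $(j,1,1)$ is uniform on $\{3,\dots,H-\ell\}$. This set has at least $H/2$ elements.

For $\sigma=\pm1$, draw the signs uniformly subject to $\prod_i\theta_{j,i}=\sigma$ for all $j$. Let $\Pi$ consist of "always go" and "always $\text{jump}_0$". Their values are $\frac12+\sigma g$ and $\frac12$. Negating all $\theta_{j,\ell}$ exchanges the two distributions and exchanges the probabilities of winning and losing. Hence $J_++J_-\le1$ for every policy.

**Behavior policy.** Outside the blocks, it plays go, $\text{jump}_0$ or a uniformly random jump, each with probability $1/3$. On entering a block, it chooses one of three modes uniformly and keeps it.

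1. *Probe.* Choose each $i\in[\ell-1]$ with probability $\nu$, and $i=0$ otherwise. Alternate $\text{jump}_i$ and go, with a fair coin deciding which comes first.
2. *Finish.* Choose a uniform step in $\{3,\dots,H\}$. Play $\text{jump}_\ell$ before that step and go at that step.
3. *Wander.* Play a uniformly random jump at every step.

**Coverage.** Each combination of block and mode has probability $p/9$. At every step at which the state can be reached, we have the following bounds.

| Pair | Occupancy of "always go" | Behavior occupancy |
|---|---|---|
| $((j,0),\text{go})$ | $\le p$ | $\ge p/36$ |
| $((j,i,u),\text{go})$, $i<\ell$ | $\le2p/H$ | $\ge p\nu/36$ |
| $((j,\ell,u),\text{go})$ | $\le2p/H$ | $\ge p/(18H)$ |

The ratios are at most $36$, $C$ and $36$. At $s_1$, *win* and *lose*, the ratios of both policies are at most 9. So both policies are $C$-covered.

**Indistinguishability.** Condition on the block, mode and probed index of all $K$ trajectories of an environment. These are independent of the signs. The data then depend only on the probed signs and the signs $\theta_{j,\ell}$. If every block has an unprobed index $i\in[\ell-1]$, these signs are independent and uniform under both values of $\sigma$. In that case the two conditional data laws agree.

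A trajectory probes at most one sign, and it probes a given sign with probability at most $p\nu$. So all $\ell-1$ indices of a given block are probed with probability at most $(Kp\nu)^{\ell-1}\le2^{1-\ell}$. Summing over blocks and environments,
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le nB2^{1-\ell}\le\frac1{4K}\le\frac g2.$$
Lemma A.1 completes the proof. ∎

**Remark C.1.** This instance has $O(L)$ states. Let $\mathcal F_h$ and $\mathcal V_h$ consist of the backups and conditional variances, under all the models, of all functions of the next state with values in $[0,1]$ and $[-1,1]$ respectively. Add the constants $0$ and $1$ to $\mathcal V_h$. Then completeness and variance realizability hold with $\log N\lesssim L\log(2K)$.

Any policy visits a given pair in a block with probability at most $p$. The wander mode gives every reachable jump pair in a block probability $\gtrsim p/\ell^2$. Reachable pairs outside the blocks have behavior probability $\gtrsim1/\ell$. So every policy is $O(CH+\ell^2)$-covered. This gives the second row of lower bounds in Table 1 and, with $C=36$ and $H=4\ell$, the third.

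## D Results in Section 6

*Proof of Corollary 6.1.* For a pair $(\phi,\phi')$, let $\mathcal L$ be the span of their $2d$ coordinate functions. Let $\mathcal F_h$ consist of the members of $\mathcal L$ with values in $[0,\sum_{j\ge h}R_j]$. Let $\mathcal V_h$ consist of $0$, $1$ and all $[0,1]$-valued functions $g-g'^2$ with $g,g'\in\mathcal L$ bounded by 4.

If $\phi^*\in\{\phi,\phi'\}$, then $M_{c,h}u\in\mathcal L$ for every function $u$ of the outcome. So completeness and variance realizability hold. A ball of constant radius in a normed space of dimension at most $2d$ has a $1/K$-net of size $(O(K))^{2d}$. Hence $\log N\lesssim d\log K$, and part 3 of Theorem 5.7 applies. ∎
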